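# A Rank Staircase in Private Fine-tuning with Layer-wise Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the ratio $\rho$ of head noise to backbone noise drives a sequence of sharp transitions in private fine-tuning. Consider a 2-layer linear network with $d$ inputs, $h\le d$ hidden units and $k$ outputs, trained by Langevin diffusion with or without per-sample clipping. Once the accumulated noise dominates the initial weights, the spectrum of the imbalance matrix has a scaling limit that does not depend on the data, the clipping threshold or the initialization. The $j$-th singular value of the head survives in this limit if and only if $\rho>(d-h+j)/(k-j+1)$. Below the first threshold the head collapses and the backbone has a Wishart spectrum with $d-k\rho$ degrees of freedom. The last threshold decides utility. Without clipping, for $k\le h<d$ and non-critical $\rho$, the time-averaged predictor converges to a nonzero least-squares solution if and only if $\rho>d-h+k$. Adding noise to the head can therefore remove a bias that longer training cannot.

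## 1 Introduction

Differentially private (DP) fine-tuning adds Gaussian noise to the gradients of a pre-trained backbone and a linear head. Ke, Hou, Oh and Fanti (2024) model this by Langevin diffusion. For 2-layer linear networks they study the *imbalance matrix*, which gradient flow conserves. They find that uniform noise makes it drift, and they restore conservation in expectation by giving a scalar-output head $d$ times the noise variance of the backbone.

In their analysis this modification is a step toward a convergence bound. We ask whether it changes what the network becomes: (1) how does the noise ratio divide the hidden layer between head and backbone, and (2) which ratios allow the network to learn the right predictor? The ratio that conserves the mean imbalance turns out not to be the threshold for either question.

**Main contributions.**

1. **A rank staircase.** In Section 3 we prove that the imbalance spectrum has a universal scaling limit with deterministic signs. The limiting rank of the head is an explicit step function of $\rho$. The theorem allows per-sample clipping, and it covers both long training and large datasets at a fixed privacy budget.
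2. **A sharp threshold for consistency.** In Section 4 we prove that iterate averaging recovers the least-squares solution exactly when the head keeps all $k$ directions. We also give an explicit lower bound on the bias when the head collapses.
3. **The long-run loss.** We express the time-averaged loss exactly in terms of the limit law and the bias. This gives a long-time loss lower bound without the zeroth-order approximation, a type of bound that Ke et al. leave open.

### 1.1 Related Work

Conservation of imbalance goes back to Arora et al. (2018) and Du et al. (2018). Liu et al. (2021) and Ziyin et al. (2024) show that other kinds of gradient noise select particular balanced factorizations. Varre et al. (2024) derive singular-value equations and rank deficiency for a model of SGD. Menon et al. (2026) study anisotropic Langevin noise adapted to a compact symmetry group. Layer-dependent temperatures were proposed by Leimkuhler et al. (2019), and unequal learning rates for two factors by Hayou et al. (2024). Our diffusion has weights that grow without bound, and it is non-reversible for $\rho\ne1$, so no Gibbs measure describes it.

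The closest mathematical work concerns Wishart processes (Bru, 1991) and squared Bessel particle systems (Graczyk and Małecki, 2014, 2019; see also Małecki, 2026, and Lenczewska et al., 2026). At $\rho=1$ our limiting equation is such a system. Its non-colliding solution, and its separation into positive and negative particles, are due to Graczyk and Małecki. For $\rho\neq1$ the particles diffuse at different rates on the two sides of zero. We analyze this asymmetric system and prove that training selects its non-colliding solution. At $\rho=1$, the constant in our loss formula is twice a learning coefficient of Aoyagi and Watanabe (2005); see also Lehalleur and Rimányi (2024). To our knowledge, the thresholds in $\rho$ and their effect on consistency are new.

## 2 Continuous modeling with layer-wise noise

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $x^\pm=\max(\pm x,0)$. Eigenvalues $\lambda_j$ and singular values $s_j$ are in decreasing order, and singular values are padded with zeros. The letter $K$ denotes constants.

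The parameters are $\theta=(V,B)$, with head $V\in\mathbb R^{h\times k}$, backbone $B\in\mathbb R^{h\times d}$ and $h\le d$. The network computes $x\mapsto W^\top x$, where $W=B^\top V$. The samples $(x_i,y_i)_{i\le n}$ form the rows of $X$ and $Y$. Sample $i$ has residual $e_i=W^\top x_i-y_i$ and loss $\ell_i=\frac12\|e_i\|^2$, and $\mathcal L=\sum_i\ell_i$.

**Definition 2.1 (Clipped Langevin diffusion with noise ratio $\rho$).** For $\sigma,\rho>0$ and $C\in(0,\infty]$, let
$$dV=-BG\,dt+\sqrt{2\rho\sigma^2}\,dQ,\qquad dB=-VG^\top dt+\sqrt{2\sigma^2}\,dQ'. \tag{1}$$
Here $Q,Q'$ are independent standard matrix Brownian motions, $G=\sum_i\omega_ix_ie_i^\top$, and $\omega_i=\min(1,C/\|\nabla_\theta\ell_i\|)$.

Uniform noise is $\rho=1$. The modified diffusion of Ke et al. is $k=1$, $\rho=d$, $C=\infty$. Itô's formula gives
$$d\|\theta\|^2=\big(2\sigma^2h(k\rho+d)-4\langle G,W\rangle\big)dt+d(\text{local martingale}). \tag{2}$$
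The drift in (1) is locally Lipschitz, and $\langle G,W\rangle=\sum_i\omega_i\langle e_i,e_i+y_i\rangle\ge-\frac14\|Y\|^2$. Hence there is a unique global solution.

The **imbalance matrix** is $D=VV^\top-BB^\top$. The gradient cancels from its equation, even with clipping:
$$dD=2\sigma^2(k\rho-d)I\,dt+\sqrt{2\rho\sigma^2}\,(dQ\,V^\top+V\,dQ^\top)-\sqrt{2\sigma^2}\,(dQ'B^\top+B\,dQ'^\top). \tag{3}$$
Its mean is therefore conserved at $\rho=d/k$.

**Privacy.** For $C<\infty$, replacing one sample changes the drift by at most $2C$. The usual Girsanov argument (Ganesh et al., 2023) bounds the order-$\alpha$ Rényi divergence between trajectories on $[0,T]$ by $\alpha C^2T/(\sigma^2\min(1,\rho))$. Raising $\rho$ does not worsen this guarantee.

## 3 The Rank Staircase

Fix $h,d,k,\rho,C$. We consider a sequence of runs in which the data, $\sigma$, $\theta_0$ and the horizon $T$ may vary.

**Assumption 3.1 (Noise-dominated regime).** For fixed $K_0,\kappa>0$, we have $\|x_i\|,\|y_i\|\le K_0$ and $X^\top X\succeq\kappa nI$. The norm $\|\theta_0\|$ is bounded in probability. Finally,
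$$\sigma^2T\to\infty,\qquad n^2T/\sigma^2\to\infty .$$

This covers a fixed problem with $T\to\infty$, started from any pre-trained backbone and after any finite linear-probing phase. It also covers a fixed privacy budget: keep $T/\sigma^2$ constant and let $n,\sigma\to\infty$.

Define
$$c_j=\rho(k-j+1)-(d-h+j)\quad(j\le h),\qquad \rho_j=\frac{d-h+j}{k-j+1}\quad(j\le\min(h,k)).$$
The $c_j$ are strictly decreasing, and $c_j>0$ exactly when $j\le k$ and $\rho>\rho_j$. Let
$$r=\#\{j:c_j>0\},\qquad q=h-r .$$
We call $\rho$ *critical* if it equals some $\rho_j$.

**Theorem 3.2 (The noise ratio determines the rank of the head).** There is a random vector $\Lambda_1>\dots>\Lambda_h$, whose law depends only on $(h,d,k,\rho)$, with the following properties.

(i) Under Assumption 3.1, jointly in distribution over $j\le h$,
$$\frac{\lambda_j(D_T)}{\sigma^2T}\to\Lambda_j,\qquad \frac{s_j(V_T)^2}{\sigma^2T}\to\Lambda_j^+,\qquad \frac{s_j(B_T)^2}{\sigma^2T}\to\Lambda_{h+1-j}^- .$$

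(ii) Almost surely $\operatorname{sign}\Lambda_j=\operatorname{sign}c_j$ for every $j$, including when $c_j=0$.

(iii) If $\rho\le\rho_1$, then $-\Lambda/2$ is, up to order, the spectrum of a standard real $h\times h$ Wishart matrix with $d-k\rho$ degrees of freedom.

Thus, on the scale of the accumulated noise, the head has rank $r$. For non-critical $\rho$ the backbone has the complementary rank $q$. For example, with $d=100$, $h=20$ and $k=10$:

| $\rho$ | 1 (uniform) | 10 (conserves $\mathbb E D$) | 20 | 50 | above 90 |
|---|---|---|---|---|---|
| head rank $r$ | 0 | 2 | 6 | 9 | 10 |

**Where the thresholds come from.** Put $a(x)=\rho x^++x^-$. We show that the rescaled eigenvalues follow
$$d\lambda_i=\sqrt{8a(\lambda_i)}\,d\beta_i+b_i(\lambda)\,dt,\qquad b_i(\lambda)=2\Big(k\rho-d+\sum_{j\ne i}\frac{a(\lambda_i)+a(\lambda_j)}{\lambda_i-\lambda_j}\Big), \tag{4}$$
with independent Brownian motions $\beta_i$. Suppose $\lambda_i=0$. Each of the $i-1$ larger eigenvalues contributes $-\rho$ to the sum, and each of the $h-i$ smaller ones contributes $+1$. Hence
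$$b_i(\lambda)=2c_i\quad\text{when }\lambda_i=0. \tag{5}$$
The noise on $\lambda_i$ vanishes there, so it can cross zero in only one direction. The proof is in Appendix B.

## 4 Consistency and Long-run Loss

We now use the unclipped regression setting of Ke et al., with $k$ outputs.

**Assumption 4.1.** The data, $\sigma$ and the law of $\theta_0$ are fixed, with $X^\top X=I$ and $\mathbb E\|\theta_0\|^8<\infty$. Moreover $C=\infty$, $h<d$, and $\rho$ is not critical.

Let $W_*=X^\top Y$, and let $\mathcal L_*$ be the least-squares loss. Then $G=W-W_*$ and $\mathcal L-\mathcal L_*=\frac12\|W-W_*\|^2$. Define the averaged predictor and its bias along the target by
$$\overline W_T=\frac1T\int_0^TW_t\,dt,\qquad \Delta_T=\langle W_*,\,W_*-\mathbb E\overline W_T\rangle .$$

**Theorem 4.2 (Threshold for consistency).** Suppose Assumption 4.1 holds and $W_*\ne0$. Let $T\to\infty$.

(i) If $k\le h$ and $\rho>d-h+k$, then $\mathbb E\|\overline W_T-W_*\|\to0$.

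(ii) Otherwise $\liminf\Delta_T>0$, and $\overline W_T$ does not converge to $W_*$ in probability.

(iii) If $\rho<\rho_1$, then with $m=d-k\rho$ and $w=\|W_*\|_{\rm op}$,
$$\limsup_{T\to\infty}\frac{\|\mathbb E\overline W_T-W_*\|_{\rm op}}{w}\ \ge\ \frac{\sigma^2\big(m-h-\sqrt{mh(h+1)}\big)}{w^2+\sigma^2m}.$$

When $k\le h$ the network can represent $W_*$, so the failure in (ii) is dynamical. The mean force on $W$ is $-(B^\top BG+GV^\top V)$. Its leading part vanishes on a subspace of dimension $(d-q)(k-r)$, and the component of $W_*$ in that subspace is not fitted. By (iii), the relative bias is close to one when $m\gg h^2$ and $\sigma^2m\gg w^2$.

**Theorem 4.3 (Long-run loss).** Under Assumption 4.1, $\liminf\Delta_T\ge0$ and
$$\frac1T\int_0^T\mathbb E[\mathcal L_t-\mathcal L_*]\,dt=\frac{\sigma^2L_\rho+\Delta_T}{2}+o(1),\qquad L_\rho=qk\rho+rd-\sum_{i\le r<j}\mathbb E\,\frac{\rho\Lambda_i+|\Lambda_j|}{\Lambda_i+|\Lambda_j|}.$$
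Each of the $rq$ summands lies between $1$ and $\rho$.

Both proofs are in Appendix C. When $r=0$ we have $L_\rho=hk\rho$, so head noise has a price in the loss of individual iterates. When $\rho=1$ we have $L_1=dk-(d-q)(k-r)$.

**The choice of Ke et al.** Take $k=1$ and $2\le h<d$. Their ratio $\rho=d$ lies above the threshold $d-h+1$, while uniform noise lies below it. Their modification therefore turns an inconsistent averaged predictor into a consistent one.

At this ratio $L_\rho\ge d$, so the long-run excess loss is at least $d\sigma^2/2$ for every initialization. The limiting value of their DP-FFT upper bound (their Theorem 4.5) tends to zero as the variance of the head initialization grows. That bound, whose derivation contains an approximate step, thus cannot hold as stated for large variance.

**Remark 4.4 (Layer-wise learning rates).** Start from uniform noise and multiply the head's whole noisy update by a learning rate $\rho$. This is post-processing. The pair $(V/\sqrt\rho,B)$ then solves (1) with $G$ replaced by $\sqrt\rho\,G$, and $\langle G,W\rangle$ is unchanged. Theorem 3.2 holds for this pair with the same proof. Without clipping, a linear time change gives exactly (1), with target $W_*/\sqrt\rho$ and noise level $\sigma^2/\rho$. So the same thresholds apply to the ratio of learning rates.

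## 5 Conclusion and Discussion

The noise ratio decides how the hidden directions are shared between the two layers. The head gains one direction at each $\rho_j$, and averaging becomes consistent once it has all $k$. An initial linear-probing phase does not change this outcome.

**Limitations and open questions.** Our results are theoretical and concern linear networks in continuous time. They describe the regime in which accumulated noise exceeds the pre-trained weights, and they give no convergence rate. Section 4 treats the unclipped diffusion at long times, so it is not a utility guarantee at a fixed privacy budget. We do not determine the bias at critical ratios. It would be interesting to know whether deeper or nonlinear networks have a similar staircase.

## A Technical results

Let $u_i$ be orthonormal eigenvectors of $D$ with eigenvalues $\lambda_i$. Define
$$\xi=\tfrac12\big(\|\theta\|^2-\|D\|_*\big),\qquad S_i=\rho\|V^\top u_i\|^2+\|B^\top u_i\|^2 .$$

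**Lemma A.1 (Imbalance determines the layers up to $\xi$).** We have $0\le\xi\le h\|W\|$ and
$$0\le S_i-a(\lambda_i)\le(1+\rho)\xi,\qquad 0\le s_j(V)^2-\lambda_j^+\le\xi,\qquad 0\le s_j(B)^2-\lambda_{h+1-j}^-\le\xi .$$

*Proof.* Put $p=V^\top u_i$, $p'=B^\top u_i$ and $\xi_i=\min(\|p\|^2,\|p'\|^2)$. Since $\lambda_i=\|p\|^2-\|p'\|^2$, we have $\|p\|^2=\lambda_i^++\xi_i$ and $\|p'\|^2=\lambda_i^-+\xi_i$. Thus $\xi=\sum_i\xi_i$, and the bound on $S_i$ follows.

Take the inner product of $Vp-Bp'=\lambda_iu_i$ with $Bp'$, and use $\|Bp'\|\ge u_i^\top Bp'=\|p'\|^2$:
$$p'^\top Wp=\|Bp'\|^2+\lambda_i\|p'\|^2\ge\|p\|^2\|p'\|^2 .$$
Hence $\xi_i\le\|p\|\|p'\|\le\|W\|$.

Finally, $VV^\top\succeq D$ gives $s_j(V)^2\ge\lambda_j^+$, and these differences sum to $\xi$. The argument for $B$ is the same. ∎

A *normalized run* is a continuous solution of (1) on $[0,1]$ with $\sigma=1$, where $G$ may be any progressively measurable process with $\int_0^1\|G\|^2dt<\infty$ almost surely. Equations (2) and (3) remain valid for it.

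**Lemma A.2 (Eigenvalue dynamics).** In a normalized run, the eigenvalues of $D$ are almost surely distinct at all positive times, and
$$d\lambda_i=dM_i+2\Big(k\rho-d+\sum_{j\ne i}\frac{S_i+S_j}{\lambda_i-\lambda_j}\Big)dt,\qquad d\langle M_i,M_j\rangle=8\delta_{ij}S_i\,dt, \tag{6}$$
for continuous local martingales $M_i$.

*Proof.* The map $\theta\mapsto D$ is a submersion into the symmetric matrices wherever $[V\ B]$ has rank $h$. The remaining $\theta$ have codimension $k+d-h+1\ge2$. Symmetric matrices with a repeated eigenvalue also have codimension at least two. So the $\theta$ giving a repeated eigenvalue lie in a finite union of submanifolds of codimension at least two. Brownian motion avoids such a set at positive times. By Girsanov's theorem and localization, so does $\theta$.

Itô's formula and second-order perturbation give
$$d\lambda_i=u_i^\top dD\,u_i+\sum_{j\ne i}\frac{(u_i^\top dD\,u_j)^2}{\lambda_i-\lambda_j}.$$
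By (3), the diagonal entries $u_i^\top dD\,u_i$ are uncorrelated with variance rates $8S_i$. The off-diagonal entries have variance rates $2(S_i+S_j)$. ∎

Let $I_c$ be $(0,\infty)$, $\{0\}$ or $(-\infty,0)$ according as $c>0$, $c=0$ or $c<0$. Consider
$$dZ=\sqrt{8a(Z)}\,d\beta+2c\,dt. \tag{7}$$
By the Yamada–Watanabe theorem, this equation has a pathwise unique solution. Its law is continuous in the starting point.

**Lemma A.3 (One particle).**

(i) If $Z_0\in I_c\cup\{0\}$, then $Z_t\in I_c$ almost surely for each $t>0$.

(ii) Fix $z\in I_c$, $\varepsilon>0$ and a compact set of starting points. There are $p>0$ and a probability measure $\nu$ on $I_c$ such that, for all those starting points $x$ and all Borel sets $A$,
$$\mathbb P_x\Big(\sup_{t\le1}|Z_t-(1-t)x-tz|<\varepsilon,\ Z_1\in A\Big)\ge p\,\nu(A).$$

*Proof.* (i) For $c>0$, $Z/(2\rho)$ is a squared Bessel process of dimension $c/\rho$. For $c<0$, $-Z/2$ is one of dimension $-c$. For $c=0$, $Z\equiv0$.

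(ii) We may assume $\varepsilon<|z|$ if $c\ne0$. Choose $\delta$ so that all the segments $t\mapsto(1-t)x+tz$ are within $\varepsilon/8$ of $z$ on $[1-\delta,1]$.

The probability of staying strictly within $\varepsilon/8$ of the segment on $[0,1-\delta]$ is positive. Indeed, away from zero the diffusion is nondegenerate and can follow any continuous path. If $c=0$, the segment avoids zero on this interval unless $x=0$, in which case $Z\equiv0$. If $c\ne0$, the segment meets zero at most once and continues into $I_c$. By (i) and continuity in the starting point, a process started close enough to zero enters $I_c$ after a short time, while remaining small, with positive probability. The Markov property joins these pieces.

This probability is lower semicontinuous in $x$, so it is bounded below on the compact set. On the last interval $Z$ starts within $\varepsilon/4$ of $z$, and we kill it at distance $\varepsilon/2$ from $z$. If $c\ne0$, its killed transition density is bounded below near $z$, and we take $\nu$ uniform there. If $c=0$, it is absorbed at zero within time $\delta$ with probability bounded below, and we take $\nu$ to be the point mass at zero. ∎

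## B Appendix: The rank staircase

### B.1 The limiting particle system

Let $\mathcal C=\{\lambda_1>\dots>\lambda_h\}$ and $\mathcal C_*=\mathcal C\cap\prod_iI_{c_i}$. The set $\mathcal C_*$ is nonempty because the $c_i$ are strictly decreasing.

**Lemma B.1 (Well-posedness).** From each point of $\mathcal C$, equation (4) has a solution that is unique in law and stays in $\mathcal C$ forever.

Let $\mathbb Q_x$ be the law of $h$ independent solutions of (7) with $c=c_1,\dots,c_h$. For each compact $\mathcal A\subset\mathcal C$ there is $K$ such that every event $E$ on paths confined to $\mathcal A$ during $[0,1]$ satisfies
$$\mathbb Q_x(E)^2\le K\,\mathbb P_x(E),\qquad \mathbb P_x(E)^2\le K\,\mathbb Q_x(E). \tag{8}$$

*Proof.* The function $b_i$ is locally Lipschitz on $\mathcal C$. By (5), $|b_i-2c_i|\le K|\lambda_i|$ on compact subsets. Hence $b_i-2c_i=\sqrt{8a(\lambda_i)}\,\phi_i$ with $\phi_i$ locally bounded. Girsanov's theorem gives existence and uniqueness in law up to the exit from any compact subset. The density and its inverse have bounded second moments, so Cauchy–Schwarz gives (8).

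The drift of $\|\lambda\|^2$ is $O(\|\lambda\|)$, so there is no explosion. To exclude collisions we use McKean's classical argument on $U=\sum_{i<j}\log(\lambda_i-\lambda_j)$. Write $a_i=a(\lambda_i)$. In the drift of $U$, the terms containing $k\rho-d$ sum to zero. The terms with squared denominators cancel the Itô correction. What remains is
$$2\sum_i\ \sum_{\substack{j<l\\ j,l\ne i}}\frac{2a_i+a_j+a_l}{(\lambda_i-\lambda_j)(\lambda_i-\lambda_l)}=2\sum_{i<j<l}a[\lambda_i,\lambda_j,\lambda_l].$$
Here $a[\cdot,\cdot,\cdot]$ is the second divided difference, and we used that this vanishes on constants. It is nonnegative because $a$ is convex.

A collision would send $U$, and hence its local martingale part, to $-\infty$. A time-changed Brownian motion cannot tend to $-\infty$. ∎

Let $P(x,\cdot)$ be the law of $\lambda(1)/2$ when $\lambda(0)=x\in\mathcal C$. Equation (4) is invariant under $\lambda(t)\mapsto\lambda(ct)/c$. So $P$ is also the transition kernel from $2\lambda(1/2)$ to $\lambda(1)$.

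**Lemma B.2 (Mixing and absorption).** We have $P(x,\mathcal C_*)>0$ on $\mathcal C$ and $P(x,\mathcal C_*)=1$ on $\mathcal C_*$. For every compact $\mathcal A\subset\mathcal C$ there is $p\in(0,1)$ with
$$\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-p\qquad(x,x'\in\mathcal A).$$

*Proof.* Fix $z\in\mathcal C_*$. Since $\mathcal C$ is open and convex, small tubes around all segments from $\mathcal A$ to $z$ lie in one compact subset of $\mathcal C$. Apply Lemma A.3(ii) in each coordinate, and then (8). This gives $p'>0$ and a probability measure $\nu$ on $\mathcal C_*$ with
$$P(x,A)\ge p'\nu(A)^2\qquad(x\in\mathcal A).$$
In particular $P(x,\mathcal C_*)>0$. One of $A$ and its complement has $\nu$-measure at least $1/2$, which gives the total variation bound with $p=p'/4$.

For $x\in\mathcal C_*$, apply Lemma A.3(i) and the second inequality of (8) along a compact exhaustion of $\mathcal C$. This gives $P(x,\mathcal C_*)=1$. ∎

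### B.2 Scaling limits of the network

Call a sequence of normalized runs *admissible* if $\|\theta_0\|+\sup_{t\le1}\xi_t\to0$ in probability.

We first record a tightness bound that is uniform in $G$. Discard the event $\|\theta_0\|>1$, and let $\zeta$ be the first time that $\xi\ge2$, capped at $1$. Up to time $\zeta$ we have $\|\theta\|^2\le\sqrt h\|D\|+4$. Apply the Burkholder–Davis–Gundy and Gronwall inequalities to (3). They bound each moment of $\sup_{t\le\zeta}\|\theta_t\|$ by a constant depending only on $(h,d,k,\rho)$ and the order of the moment. By Kolmogorov's criterion, $D$, the $M_i$ and the martingale in (2), all stopped at $\zeta$, are tight in $C[0,1]$.

**Lemma B.3 (Training is admissible).** Under Assumption 3.1, the processes $\theta_{Tt}/\sqrt\tau$, with $\tau=\sigma^2T$, form an admissible sequence.

*Proof.* The rescaled process is a normalized run with gradient $TG$ and predictor $W/\tau$. Their inner product is $\langle G,W\rangle/\sigma^2$.

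**1. The restoring force diverges.** Fix $\delta>0$. In the original units, suppose $\|W\|\ge\delta\tau$ and $\|\theta\|\le\sqrt\tau/\delta$. We have $\sum_i\|W^\top x_i\|^2\ge\kappa n\|W\|^2$, and each term is at most $K_0^2\|W\|^2$. So at least $\kappa n/(2K_0^2)$ samples satisfy $\|W^\top x_i\|^2\ge\kappa\|W\|^2/2$.

For large $\tau$, such a sample has $\|e_i\|\ge2\|y_i\|$, and $\|e_i\|$ is at least a constant multiple of $\tau$. Since $\|\nabla\ell_i\|\le K_0\|e_i\|\|\theta\|$, its contribution to $\langle G,W\rangle$ is at least
$$\tfrac12\omega_i\|e_i\|^2\ge\tfrac12\min\Big(\|e_i\|^2,\frac{C\|e_i\|}{K_0\|\theta\|}\Big)\ge\text{const}\cdot\sqrt\tau .$$
Every other sample contributes at least $-K_0^2/4$. Therefore, in normalized units and for some $\kappa_\delta>0$,
$$\langle G,W\rangle\ge H:=\kappa_\delta\,n\sqrt T/\sigma\quad\text{whenever }\|W\|\ge\delta,\ \|\theta\|\le1/\delta .$$
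By assumption $H\to\infty$.

**2. The quantity $\xi$ stays small.** We now work in normalized units. By (2), $2\xi_t=J_t-4\int_0^t\langle G,W\rangle$, where $J$ stopped at $\zeta$ is tight in $C[0,1]$.

Fix $\eta\in(0,1)$ and $\delta\le\eta/h$. Suppose that $\xi_0<\eta$, that $\sup_{t\le\zeta}\|\theta_t\|\le1/\delta$, and that $\xi$ first reaches $2\eta$ at a time $t'\le1$. Let $t$ be the last earlier time with $\xi_t=\eta$. By Lemma A.1, $\|W\|\ge\delta$ on $[t,t']$. Hence
$$J_{t'}-J_t\ge2\eta+4H(t'-t).$$
By tightness, the probability that such a pair of times exists tends to zero. Now let $\delta\to0$ and use the moment bound on $\theta$. ∎

**Lemma B.4 (Selection of the non-colliding solution).** Along an admissible sequence the eigenvalue paths are tight. Every subsequential limit starts at $0$, lies in $\mathcal C$ for all $t\in(0,1]$, and solves (4) there.

*Proof.* Admissibility gives $\mathbb P(\zeta<1)\to0$, and tightness follows. By Skorokhod's theorem, we may assume along a subsequence that $(\lambda^N,M^N)\to(\lambda,M)$ uniformly and $\sup\xi^N\to0$, almost surely.

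Lemma A.1 and the moment bounds show that $M$ is a square-integrable martingale in the filtration of $(\lambda,M)$, with $d\langle M_i,M_j\rangle=8\delta_{ij}a(\lambda_i)dt$. On every compact time interval on which $\lambda\in\mathcal C$, equation (6) passes to the limit and gives (4).

We claim that the times with $\lambda\in\mathcal C$ are almost surely dense. Suppose an open interval contains none. Choose a time in it at which the number of distinct eigenvalues is largest. By continuity, the partition of the indices into blocks of equal eigenvalues is constant on a closed subinterval around that time. Let $i<i'$ be the first and last indices of a block.

Consider the drift of $\lambda_i^N-\lambda_{i'}^N$ in (6). Every term from inside the block is nonnegative. The pair $(i,i')$ alone contributes
$$4\,\frac{S_i^N+S_{i'}^N}{\lambda_i^N-\lambda_{i'}^N}\ge4\min(1,\rho),$$
because $S_j^N\ge\min(1,\rho)|\lambda_j^N|$. The total contribution from outside the block tends to zero uniformly on the subinterval, because $\lambda_i=\lambda_{i'}$ there. So for all $t<t'$ in the subinterval,
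$$0\ge(M_i-M_{i'})(t')-(M_i-M_{i'})(t)+4\min(1,\rho)(t'-t).$$
Almost surely, a continuous martingale is not strictly decreasing on any interval. This proves the claim.

The set of times with $\lambda\in\mathcal C$ is open and dense, so it contains arbitrarily small rationals. By Lemma B.1, no collision occurs after any of them. ∎

### B.3 Proof of Theorem 3.2

Let $\mathcal M$ be the set of all subsequential limit laws of $\lambda^N(1)$, over all admissible sequences. It is tight by the uniform moment bound and closed by a diagonal argument. Hence it is compact.

By Lemma B.4, each member gives mass one to the open set $\mathcal C$. By compactness and the portmanteau theorem, for each $\eta>0$ there is a compact $\mathcal A\subset\mathcal C$ of mass at least $1-\eta$ under every member.

For $c\in(0,1]$, the rescaling $\theta_{ct}/\sqrt c$ preserves admissibility. Taking $c=1/2$ shows that every member of $\mathcal M$ equals $\mu P$ for some $\mu\in\mathcal M$.

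**1. The limit is unique.** Let $\delta_*$ be the total variation diameter of $\mathcal M$. For $\mu_1,\mu_2\in\mathcal M$, write the Jordan decomposition as $\mu_1-\mu_2=\delta(\pi_1-\pi_2)$. Here the $\pi_i$ are probability measures, $\delta\le\delta_*$, and $\delta\pi_i(\mathcal A^c)\le\eta$. Lemma B.2 gives
$$\|\mu_1P-\mu_2P\|_{\rm TV}\le\delta-p\,\delta\,\pi_1(\mathcal A)\pi_2(\mathcal A)\le(1-p)\delta+2p\eta .$$
Thus $\delta_*\le(1-p)\delta_*+2p\eta$, that is, $\delta_*\le2\eta$. Since $\eta$ is arbitrary, $\mathcal M=\{\mu\}$ and $\mu P=\mu$. Let $\Lambda$ have law $\mu$. Lemmas B.3 and A.1 now give (i).

The same argument, applied to a set of two invariant laws, shows that $\mu$ is the only $P$-invariant law on $\mathcal C$.

**2. The signs.** Invariance and Lemma B.2 give
$$\mu(\mathcal C_*)=\mu(\mathcal C_*)+\int_{\mathcal C\setminus\mathcal C_*}P(x,\mathcal C_*)\,\mu(dx).$$
The integrand is positive, so $\mu(\mathcal C_*)=1$. This is (ii).

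**3. The collapsed phase.** The condition $\rho\le\rho_1$ says that $m=d-k\rho\ge h-1$. For such $m$, the eigenvalues of the Wishart process started at zero are nonnegative, are distinct at positive times, and solve
$$dx_i=2\sqrt{x_i}\,d\beta_i+\Big(m+\sum_{j\ne i}\frac{x_i+x_j}{x_i-x_j}\Big)dt .$$
Moreover $x(t)/t$ has the Wishart spectral law with $m$ degrees of freedom (Bru, 1991; Graczyk and Małecki, 2014). After reordering, $-2x$ solves (4). Its law at time one is therefore $P$-invariant, and so it equals $\mu$. This is (iii). ∎

## C Appendix: Consistency and long-run loss

Throughout, Assumption 4.1 holds and $G=W-W_*$. Constants may depend on the fixed problem but not on $T\ge1$. Since $\langle G,W\rangle\ge\frac12\|G\|^2-\frac12\|W_*\|^2$, equation (2) and Itô's formula give
$$\mathbb E\|\theta_t\|^8\le K(1+t)^4,\qquad \frac1T\int_0^T\mathbb E\|G_t\|^2dt\le K. \tag{9}$$

Let $\Pi_t$ project onto the bottom $d-q$ eigenvectors of $B_t^\top B_t$. Let $\Pi'_t$ project onto the bottom $k-r$ eigenvectors of $V_t^\top V_t$. Ties are broken measurably.

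### C.1 An averaging formula

We use the rescaled time $u=t/T$. Norms $L^p$ and convergence in measure refer to $\mathbb P\otimes du$ on $\Omega\times[0,1]$. Put $\Gamma=B^\top B/T$, $\Gamma'=V^\top V/T$ and $\Xi=(\Gamma,\Gamma')$. Then
$$\begin{aligned}d\Gamma&=(2\sigma^2hI-WG^\top-GW^\top)\,du+d(\text{martingale driven by }Q'),\\ d\Gamma'&=(2\rho\sigma^2hI-W^\top G-G^\top W)\,du+d(\text{martingale driven by }Q).\end{aligned} \tag{10}$$
The quadratic variation rates are $O(\|\Xi\|)$. In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$, the entries of $d\Gamma$ above the diagonal are uncorrelated and have variance rates $2\sigma^2(\gamma_i+\gamma_l)$. The same holds for $\Gamma'$, with an extra factor $\rho$.

Let $\mathcal O$ be the following open set of pairs of symmetric matrices: each of the top $q$ eigenvalues of $\Gamma$ and the top $r$ eigenvalues of $\Gamma'$ exceeds the absolute value of every remaining eigenvalue of either matrix. The projections $\Pi,\Pi'$ are smooth on $\mathcal O$. We use two facts.

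**(a)** For each $\eta>0$, there is a compact subset of $\mathcal O$ that contains $\Xi$ outside a set of measure $\eta$, for all large $T$. This follows from Theorem 3.2 at each horizon $Tu$, since $\rho$ is not critical.

**(b)** For $F\in C_c^\infty(\mathcal O)$, the process $F(\Xi)$ has bounded quadratic variation rate, and its drift is bounded in $L^1$, uniformly in $T$. This follows from (9) and (10).

**Lemma C.1 (The unfitted component).** As $T\to\infty$,
$$\mathbb E\Big\|W_*-\overline W_T-\frac1T\int_0^T\Pi_tW_*\Pi_t'\,dt\Big\|\to0 .$$

*Proof.* Define self-adjoint operators on $\mathbb R^{d\times k}$ by $\mathcal TA=\Gamma A+A\Gamma'$ and $\mathcal PA=\Pi A\Pi'$. Fix $\chi\in C_c^\infty(\mathcal O)$ with $0\le\chi\le1$.

**1. The stiff directions average to zero.** By (1), $dW=-T^2\,\mathcal TG\,du+d(\text{martingale})$. By (9), both $W$ and this martingale have second moments $O(T^2)$ at each $u\le1$. Hence
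$$\sup_{u\le1}\ \mathbb E\Big\|\int_0^u\mathcal TG\Big\|\le K/T .$$
We deduce that, for every matrix-valued $F\in C_c^\infty(\mathcal O)$,
$$\mathbb E\Big|\int_0^1\langle F(\Xi),\mathcal TG\rangle\,du\Big|\to0. \tag{11}$$
Indeed, freeze $F(\Xi)$ at the left endpoints of a grid of mesh $\delta$. For fixed $\delta$, the frozen integral tends to zero. By (b), freezing changes $F(\Xi)$ by $O(\sqrt\delta)$ in $L^1$, and hence by $O(\delta^{1/8})$ in $L^4$. By (9), $\Xi$ is bounded in $L^4$ and $G$ is bounded in $L^2$. Hölder's inequality proves (11).

On $\mathcal O$, the operator $\mathcal T$ commutes with $\mathcal P$ and is invertible on the range of $I-\mathcal P$. Take $F=\chi\,\mathcal T^{-1}(I-\mathcal P)A$, with $A$ ranging over a basis. Then $\int_0^1\chi(I-\mathcal P)G\,du\to0$ in mean.

**2. The network is negligible in the other directions.** For $i+j=h+1$ we have $s_i(B)s_j(V)\le\|W\|$. This holds because the top $i$-dimensional left singular space of $B$ meets the top $j$-dimensional left singular space of $V$ nontrivially. If $q,r\ge1$, then on the support of $\chi$,
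$$\|\mathcal PW\|_{\rm op}\le s_{q+1}(B)\,s_{r+1}(V)\le\frac{\|W\|^2}{s_r(V)\,s_q(B)}\le\frac{K\|W\|^2}{T}.$$
If $q=0$ or $r=0$, then $\mathcal PW=0$. In either case (9) gives $\int_0^1\chi\,\mathcal PW\,du\to0$ in mean.

**3. Remove the cutoff.** Write
$$G+\mathcal PW_*=\chi(I-\mathcal P)G+\chi\,\mathcal PW+(1-\chi)(G+\mathcal PW_*).$$
By (a), (9) and Cauchy–Schwarz, the choice of $\chi$ makes the last term arbitrarily small in $L^1$. Integrate over $u$. ∎

In particular,
$$\Delta_T=\mathbb E\int_0^1\|\Pi W_*\Pi'\|^2du+o(1). \tag{12}$$

### C.2 Proof of Theorem 4.2

**(i)** The hypothesis says that $r=k$. Then $\Pi'=0$, and Lemma C.1 gives the claim.

**(ii)** Now $r<k$, and also $q<d$. We first show that if $\Psi$ is smooth on $\mathcal O$ and $\Psi(\Xi)\to0$ in measure, then its quadratic variation rate tends to zero in measure.

Let $g$ be an entry of $(\chi\Psi)(\Xi)$. Choose a smooth convex $\varphi$ with $\varphi''=1$ on $[-\varepsilon,\varepsilon]$ and $|\varphi'|\le2\varepsilon$. Itô's formula for $\varphi(g)$ and fact (b) give
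$$\mathbb E\int_0^1\mathbf 1_{\{|g|\le\varepsilon\}}\,d\langle g\rangle\le K\varepsilon .$$
The rate is bounded and $g\to0$ in measure, so $\mathbb E\langle g\rangle_1\to0$. Fact (a) removes the cutoff.

Suppose that $\liminf\Delta_T\le0$. By (12), $\Pi W_*\Pi'\to0$ in measure along a subsequence. Let $f_i$ be orthonormal eigenvectors of $\Gamma'$, with eigenvalues $\gamma'_i$. For $i\le r<l$, the martingale part of $f_i^\top d\Pi'f_l$ is that of $-f_i^\top d\Gamma'f_l/(\gamma_i'-\gamma_l')$. Counting only the noise $Q$, the total quadratic variation rate of $\Pi W_*\Pi'$ is at least
$$\sum_{i\le r<l}\frac{2\rho\sigma^2(\gamma'_i+\gamma'_l)}{(\gamma'_i-\gamma'_l)^2}\,\|\Pi W_*f_i\|^2\ \ge\ \frac{2\rho\sigma^2(k-r)}{\gamma_1'}\,\|\Pi W_*(I-\Pi')\|^2 .$$
Hence $\Pi W_*(I-\Pi')\to0$ in measure; for $r=0$ this is trivial. It follows that $\Pi W_*\to0$ in measure.

Apply the same argument to $\Psi=\Pi W_*$ and the noise $Q'$. Its rate is at least $2\sigma^2(d-q)\|(I-\Pi)W_*\|^2/\gamma_1$. So $(I-\Pi)W_*\to0$ in measure; for $q=0$ this is trivial. Together these limits force $W_*=0$, a contradiction.

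Thus $\liminf\Delta_T>0$. By (9), $\overline W_T$ has bounded second moments. Convergence in probability to $W_*$ would therefore imply $\Delta_T\to0$.

**(iii)** Here $r=0$ and $\Pi'=I$. Choose unit vectors $z,f$ with $W_*f=wz$ and $W_*^\top z=wf$. Put
$$\epsilon_T=\frac{z^\top(W_*-\mathbb E\overline W_T)f}{w},\qquad \epsilon=\limsup_{T\to\infty}\epsilon_T .$$
Lemma C.1 gives $\epsilon_T=\frac1T\int_0^T\mathbb E[z^\top\Pi_tz]\,dt+o(1)$.

In the original time, the drift of $\|Bz\|^2$ is $2\sigma^2h-2\|G^\top z\|^2-2w\,z^\top Gf$. Therefore
$$\frac{\mathbb E\|B_tz\|^2}{2t}\le\sigma^2h+w^2\epsilon+o(1).$$

On the other hand, $\|Bz\|^2\ge s_h(B)^2(1-z^\top\Pi z)$. By Theorem 3.2(iii), $s_h(B_t)^2/(2\sigma^2t)$ converges in law to the least eigenvalue of a Wishart matrix $\mathsf W$. This matrix satisfies $\mathbb E\|\mathsf W-mI\|^2=mh(h+1)$, so $\mathbb E(m-\lambda_{\min}(\mathsf W))^+\le\sqrt{mh(h+1)}$. Hence
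$$\frac{\mathbb E\|B_tz\|^2}{2t}\ge\sigma^2m\big(1-\mathbb E[z^\top\Pi_tz]\big)-\sigma^2\sqrt{mh(h+1)}-o(1).$$

Combine the two bounds, average over $t\le T$, and let $T\to\infty$:
$$\sigma^2m(1-\epsilon)-\sigma^2\sqrt{mh(h+1)}\le\sigma^2h+w^2\epsilon .$$
Solving for $\epsilon$ proves (iii). ∎

### C.3 Proof of Theorem 4.3

Equation (12) gives $\liminf\Delta_T\ge0$. The drift of $\|V\|^2$ is $2\sigma^2hk\rho-2\|G\|^2-2\langle W_*,G\rangle$. Integrate it, and use Theorem 3.2 with the uniform integrability supplied by (9):
$$\frac1T\int_0^T\mathbb E\|G_t\|^2dt-\Delta_T\ \to\ \sigma^2\Big(hk\rho-\tfrac12\,\mathbb E\sum_{i\le r}\Lambda_i\Big).$$

Let $\lambda$ be a limit process from Lemma B.4. For each $t\in(0,1]$ the law of $\lambda(t)/t$ belongs to $\mathcal M$, so it is the law of $\Lambda$. Sum (4) over $i\le r$. The interactions within this group cancel, and the remaining ones are bounded by Theorem 3.2(ii). Taking expectations gives
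$$\tfrac12\,\mathbb E\sum_{i\le r}\Lambda_i=r(k\rho-d)+\sum_{i\le r<j}\mathbb E\,\frac{\rho\Lambda_i+|\Lambda_j|}{\Lambda_i+|\Lambda_j|}.$$
Substitute this into the previous limit and use $\mathcal L-\mathcal L_*=\frac12\|G\|^2$. ∎
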